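# Sharp Subgaussian Flow in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity theory of the Net-Trim pruning method relies on a subgaussian input staying subgaussian as it flows through a ReLU network. If the input is standard Gaussian and the weight matrices have spectral norm at most one, every centered layer has subgaussian norm $\mathcal O(1)$. We ask what remains true when the $N$ input coordinates are only independent and bounded. The first layer still has norm $\mathcal O(1)$, but we show that the worst case at the second layer is of exact order $N^{1/8}$. The loss does not compound. At any width, the worst case at depth $L\ge2$ is $N^{1/8+o(1)}$ if and only if $L=o(\log N)$. By depth $\log^2N$ it reaches $N^{1/4}$, the order for arbitrary Lipschitz maps. The upper bound comes from a dimension-free version of the Bourdaud–Meyer truncation theorem on the discrete cube. The lower bound uses the lines of a finite plane.

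**Keywords:** Subgaussian Flow, Deep Neural Networks, Convex Concentration, Noise Operator, Truncation in Besov Spaces

## 1 Introduction

Methods that process a trained network layer by layer use its hidden features as a random design. Their guarantees therefore depend on the tails of those features. For Net-Trim, Aghasi, Abdi and Romberg [1] prove that every layer of a ReLU network with subgaussian input is subgaussian, and call this a *subgaussian flow*. Their argument loses the square root of the dimension at a ReLU. Their $\mathcal O(s\log(N/s))$ recovery rate, however, calls for a centered subgaussian norm of constant order.

Suppose the weight matrices have spectral norm at most one. For a standard Gaussian input $g\in\mathbb R^N$, Gaussian concentration removes the loss. For a general subgaussian input the loss is real: if $x$ equals $g$ or $0$ according to a fair coin, then $N^{-1/2}\sum_i\max(x_i,0)$ has standard deviation of order $\sqrt N$. The most familiar subgaussian vectors, such as vectors of random signs, lie between these cases. This raises the question: *is the subgaussian flow dimension-free when the input coordinates are independent?*

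It is not. For bounded coordinates, the worst-case centered subgaussian norm after $L$ layers is as follows.

| Depth | Worst-case norm |
|---|---|
| $L=1$ | $\Theta(1)$ |
| $L=2$ | $\Theta(N^{1/8})$ |
| $2\le L=o(\log N)$ | $N^{1/8+o(1)}$ |
| $L/\log N\to\infty$ | $N^{1/4-o(1)}$ |
| $L\ge\log^2N$ | $\Theta(N^{1/4})$ |

The exponents arise by giving each input sign a bias $t=N^{-1/2}$, which is about the largest bias that one sample cannot reliably detect. This can move the mean of a Lipschitz function by $\sqrt N\,t^{1/2}=N^{1/4}$. We show that a network of moderate depth moves by only about $\sqrt N\,t^{3/4}=N^{1/8}$, and that this quantity governs its fluctuations.

**Contributions and relations to previous work.** The first row of the table follows from Talagrand's inequality for convex functions [2]. The order $N^{1/4}$ for general Lipschitz functions on the cube is classical (see [3]). To our knowledge, nothing between $1$ and $N^{1/4}$ was known for these networks, even at depth two. Dimension-free results for Gaussian inputs include [4], on deep features, and [5], on bounded coordinatewise maps. The limited stability of convex concentration under nonlinear operations is discussed in [6]. We show that a single ReLU layer degrades it by a factor of exact order $N^{1/8}$ in the worst case.

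Bourdaud and Meyer [7] and Oswald [8] proved that $z\mapsto|z|$ is bounded on the $L^2$-based Sobolev and Besov spaces of order below $3/2$ on $\mathbb R^N$. The Sobolev statement reduces to functions on a line, and the cube offers no such reduction. We prove a counterpart on the cube by comparing $z$ with affine functions at successive scales, in the manner of Campanato's iteration.

Two other ingredients have precedents. The link between biased coins and first-level Fourier coefficients appears in [9]. For large depths we use sawtooth folding [10], together with a symmetric variant of the norm-one approximation of $|u|$ due to Murari, Furuya and Schönlieb [11, Appendix A].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For a random vector or matrix, $\|\cdot\|_{L^2}$ is the root mean square of its Euclidean or Frobenius norm. The operations $z^+=\max(z,0)$ and $|z|$, and inequalities between vectors, are coordinatewise. As in [1],
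$$\|y\|_{\psi_2}=\sup_{\|v\|=1}\ \sup_{k\ge1}\ k^{-1/2}\big(\mathbb E|v^\top y|^k\big)^{1/k}.$$
The positive constants $c,C,C_0$, and those hidden in $\lesssim,\gtrsim,\asymp$, are absolute. Throughout, $N\ge2$ in statements involving $\log N$.

**Outline.** Section 2 fixes the model. Section 3 states the smoothness results, for one layer and then for a network. Section 4 gives the main theorem and constructs the extremal networks. Section 5 contains extensions and remarks, and Section 6 the remaining proofs.

## 2 Feedforward Network Model

A network of depth $L$ maps $x^{(0)}=x\in\mathbb R^N$ to $x^{(L)}$ through
$$z^{(\ell)}=W_\ell^\top x^{(\ell-1)}+b^{(\ell)},\qquad x^{(\ell)}=\big(z^{(\ell)}\big)^+,\qquad \ell=1,\dots,L.$$
The widths and intercepts are arbitrary. We call the network *contractive* if $\|W_\ell\|\le1$ for all $\ell$, and define
$$\Gamma(N,L)=\sup\big\|x^{(L)}-\mathbb Ex^{(L)}\big\|_{\psi_2}.$$
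The supremum runs over contractive networks of depth $L$ and over inputs with independent coordinates in $[-1,1]$. By homogeneity of the ReLU, a general network satisfies the bound $\Gamma(N,L)\prod_\ell\|W_\ell\|$.

## 3 Smoothness of the Layer Outcomes

For $|p|\le1/2$, let $\mu_p$ be the law of $N$ independent signs with mean $p$. Every $z:\{\pm1\}^N\to\mathbb R^M$ has an orthonormal expansion
$$z=\sum_{S\subseteq\{1,\dots,N\}}\hat z_S\,\chi_S^p,\qquad \chi_S^p(x)=\prod_{i\in S}\frac{x_i-p}{\sqrt{1-p^2}}.$$
Put $w_d=\sum_{|S|=d}\|\hat z_S\|^2$ and
$$\omega_z(t)^2=\sum_d\min(1,td)^2\,w_d,\qquad [z]_\alpha=\sup_{0<t\le1}t^{-\alpha}\omega_z(t).$$
The seminorm $[z]_\alpha$ is a Besov seminorm of order $2\alpha$.

The noise operator $T_t$ averages a function over an independent resampling of each coordinate with probability $t$. It multiplies $\chi_S^p$ by $(1-t)^{|S|}$, so
$$\tfrac12\,\omega_z(t)\le\|z-T_tz\|_{L^2}\le\omega_z(t).\tag{1}$$

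### 3.1 Rectifying a Single Layer

The linear part of a layer satisfies $[W^\top z+b]_\alpha\le\|W\|[z]_\alpha$. The following result handles the activation.

**Theorem 1 (Truncation on the cube).** *Let $0<\delta\le1/4$ and $\alpha=3/4-\delta$. For all $N$, $M$, $|p|\le1/2$ and $z:\{\pm1\}^N\to\mathbb R^M$,*
$$[\,|z|\,]_\alpha\le e^{C/\delta}\,[z]_\alpha .$$
*If $z$ is affine, then also $[\,|z|\,]_{3/4}\le C[z]_{3/4}$.*

### 3.2 Passing Through the Network

Let $p,q\in[-1/2,1/2]$. Couple $x\sim\mu_p$ and $x'\sim\mu_q$ so that the pairs $(x_i,x_i')$ are i.i.d. with $\mathbb P\{x_i\ne x_i'\}=|p-q|/2$. Define $Uz(x)=\mathbb E[z(x')\mid x]$.

**Theorem 2 (Response to a bias).** *For every contractive network and $0<\delta\le1/4$,*
$$\big\|Ux^{(L)}-x^{(L)}\big\|_{L^2(\mu_p)}\le e^{CL/\delta}\,|p-q|^{3/4-\delta}\sqrt N .$$
*For $L=1$, the left side is at most $C|p-q|^{3/4}\sqrt N$.*

By Jensen's inequality, the same bounds hold for $\|\mathbb E_{\mu_q}x^{(L)}-\mathbb E_{\mu_p}x^{(L)}\|$.

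## 4 Subgaussian Flow with Independent Inputs

We can now state the main result.

**Theorem 3.** *One has $\Gamma(N,1)\asymp1$ and $\Gamma(N,2)\asymp N^{1/8}$. For all $L\ge2$,*
$$N^{1/8}e^{c\min(L,\log N)}\ \lesssim\ \Gamma(N,L)\ \lesssim\ N^{1/8}e^{C\sqrt{L\log N}},\tag{2}$$
$$N^{1/4}e^{-C(\log N)^2/L}\ \lesssim\ \Gamma(N,L)\ \lesssim\ N^{1/4}.\tag{3}$$
*The lower bounds already hold for the standard deviation of one marginal, with uniform signs as input and all widths at most $3N$.*

*Moreover, for contractive networks and independent inputs in $[-1,1]$, every convex 1-Lipschitz function $\phi$ satisfies*
$$\big\|\phi(x^{(1)})-\mathbb E\phi(x^{(1)})\big\|_{\psi_2}\lesssim N^{1/8},\tag{4}$$
*and this order is attained.*

By (2), for $L\ge2$ the exponent is $1/8$ exactly when $L=o(\log N)$.

### 4.1 Feeding a Network with Random Signs

We construct the networks behind the lower bounds. Assume that $N$ is large, and let $n$ be the largest power of two with $n^2\le N$. Fix integers $0\le j\le\frac12\log_2n$ and $k\ge2$, and put $\kappa=\cos^k(\pi/2k)$. We build a contractive network of depth $L=2kj+2$ and a unit vector $v$ such that, under $\mu_0$,
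$$\operatorname{Var}\big(v^\top x^{(L)}\big)^{1/2}\gtrsim(\sqrt2\,\kappa)^j\,N^{1/8}.\tag{5}$$
The case $j=0$ is the two-layer example. The idea is to form many weakly correlated linear forms that all agree modulo 2.

#### 4.1.1 Step 1: Forms with a Common Residue

Index $n^2$ of the inputs by the points of the plane $\mathbb F_n^2$ and ignore the rest. For each of the $n^2$ non-vertical lines $B$, set
$$s_B=\sum_{i\in B}x_i,\qquad \theta=\frac1n\sum_{i\in\mathbb F_n^2}x_i,\qquad u_B=s_B-\theta .$$
The linear map $x\mapsto u$ annihilates constant vectors. Every point lies on $n+1$ lines, and every pair of points lies on exactly one. So for a real vector $x$ with sum zero,
$$\|u\|^2\le\sum_{\text{all lines }B}s_B^2=n\|x\|^2+\Big(\sum_ix_i\Big)^2=n\|x\|^2 .$$
Hence $x\mapsto u/\sqrt n$ is a contraction. On the cube each $s_B$ is even, so $u_B\equiv-\theta\pmod 2$ for every $B$.

#### 4.1.2 Step 2: Detecting the Residue

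Let $F_0(u)=u$ and $F_i(u)=F_{i-1}(|u|-2^i)$ for $i\ge1$. The map $F_j$ is 1-Lipschitz and preserves the distance to $2\mathbb Z$. It vanishes on
$$\mathcal Z=\{\pm2^j\pm\dots\pm2\},$$
which is a symmetric set of $2^j$ even integers of magnitude at most $2\sqrt n$. (For $j=0$, $\mathcal Z=\{0\}$.) Define
$$h_B=\big(\tfrac12-|F_j(u_B)|\big)^+,\qquad Z=\#\{B:s_B\in\mathcal Z\}.$$
If $1/2\le\theta\le3/2$, then $h=0$. If $|\theta|\le1/4$, then $\|h\|\ge\sqrt Z/4$. By the central limit theorem, each of these events has probability at least $c$.

Stirling's formula gives $\mathbb EZ\gtrsim2^jn^{3/2}$. The events $\{s_B\in\mathcal Z\}$ are pairwise independent. Indeed, two lines share at most one point, and by the symmetry of $\mathcal Z$ each event is independent of the sign at that point. Thus $\operatorname{Var}Z\le\mathbb EZ$, and $Z\ge\mathbb EZ/2$ with probability tending to one. We conclude that
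$$\mathbb P\{h=0\}\ge c,\qquad \mathbb E\|h\|\gtrsim2^{j/2}n^{3/4}.\tag{6}$$

#### 4.1.3 Step 3: Realizing the Network

On a bounded subset of $\mathbb R^2$, one contractive layer computes the projection onto a half-plane, up to an isometry that the next layer absorbs. To see this, rotate the plane, apply the ReLU to the normal coordinate, and protect the other coordinate with a large intercept.

Embed $\mathbb R$ as the horizontal axis. For $i=1,\dots,k$, project onto the half-plane of polar angles $[-i\pi/2k,\ \pi-i\pi/2k]$. These projections fix the positive ray, and carry the negative ray to the upward vertical ray while scaling it by $\kappa$. Next, for $i=1,\dots,k$, project onto the half-plane $[i\pi/2k,\ \pi+i\pi/2k]$. These fix the vertical ray and carry the positive ray onto it, again scaled by $\kappa$. So $2k$ layers of width two compute $\kappa|u|$ exactly. Repeating this with suitable intercepts, $2kj$ layers compute
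$$y_B=\kappa^jn^{-1/2}F_j(u_B).$$

Put $r=\kappa^jn^{-1/2}/2$. The next layer outputs $3^{-1/2}(y_B+r,\ y_B,\ y_B-r)^+$ for each $B$. Since
$$(y+r)^+-2y^++(y-r)^+=(r-|y|)^+,$$
the contraction $6^{-1/2}(1,-2,1)$ sends these triples to the vector $\tilde h=\kappa^j(18n)^{-1/2}h$. The last layer outputs $2^{-1/2}(Q\tilde h,-Q\tilde h)^+$, where $Q$ is an orthogonal $n^2\times n^2$ matrix. With $v$ the normalized all-ones vector,
$$f:=v^\top x^{(L)}=\frac{\|Q\tilde h\|_1}{2n}.$$

For a uniformly random $Q$, one has $\mathbb E_Q\|Q\tilde h\|_1\ge\sqrt{2/\pi}\,n\|\tilde h\|$. By (6), some fixed $Q$ therefore gives $\mathbb Ef\gtrsim(\sqrt2\kappa)^jn^{1/4}$. Since $\operatorname{Var}f\ge\mathbb P\{f=0\}(\mathbb Ef)^2$, this proves (5).

## 5 Extensions and Remarks

**Unbounded inputs.** If the coordinates are independent with $\|x_i\|_{\psi_2}\le1$, then
$$\|x^{(L)}-\mathbb Ex^{(L)}\|_{\psi_2}\lesssim\sqrt{\log N}\ \Gamma(N,L),$$
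so the exponents are unchanged. Indeed, let $\bar x$ be $x$ clipped at level $C\sqrt{\log N}$. Then $\mathbb Ee^{c\|x-\bar x\|^2}\le(1+1/N)^N\le e$. As the network is 1-Lipschitz, replacing $x$ by $\bar x$ changes the norm by $\mathcal O(1)$, and rescaling finishes the argument.

**Smooth activations.** The dependence on $N$ is caused by the kink of the ReLU. Take uniform signs as input, and an activation $\varphi$ with $|\varphi'|\le1$ and $|\varphi''|\le\lambda$. Let the $i$-th column of $\Delta_\ell$ be the change in $x^{(\ell)}$ when $x_i$ is flipped, and let $Y=W_\ell^\top\Delta_{\ell-1}$. By Taylor's theorem, $\Delta_\ell=DY+E$, where $D$ is a diagonal contraction and $|E_{ji}|\le\lambda Y_{ji}^2/2$.

The columns of $Y$ have norm at most 2, and its rows have norm at most $\|Y\|$. Schur's test gives $\|E\|\le\lambda\|Y\|$, so $\|\Delta_L\|\le2(1+\lambda)^L$. A function on the cube whose squared flip increments sum to at most $\sigma^2$ at every point has centered subgaussian norm $\mathcal O(\sigma)$ [12]. The flow is therefore bounded by $C(1+\lambda)^L$ in every dimension.

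### 5.1 Concluding Remarks

For a neuron that is always active, the virtual input of [1] is the layer input itself. Theorem 3 shows that, from the third layer on, the bounded Orlicz norm required in [1] does not follow from independent inputs and spectral norm bounds. This is a statement about that hypothesis, and does not show that Net-Trim fails on these networks.

Two questions remain open. We have not determined the exponent when $L\asymp\log N$, beyond showing that it exceeds $1/8$. We also do not know whether the factor $N^{o(1)}$ can be removed at a fixed depth $L\ge3$.

## 6 Proofs

We use three classical inequalities.

- **Esseen [13].** If the $X_i$ are independent, with independent copies $X_i'$, then for $r>0$,
$$\sup_b\mathbb P\Big\{\Big|b+\sum_iX_i\Big|\le r\Big\}\lesssim\Big(\sum_i\mathbb E\min\big(1,(X_i-X_i')^2/r^2\big)\Big)^{-1/2}.$$
- **Talagrand [2].** A convex 1-Lipschitz function of independent variables in $[-1,1]$ has centered subgaussian norm $\mathcal O(1)$.
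- **Bernstein.** A polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le k\max_{[-1,1]}|P|$.

### 6.1 Proof of Theorem 1

By (1), the task is to bound the gap $T_t|z|-|T_tz|$. We dominate it by a function of the local value and gradient of $z$, and show that this function decays from one scale to the next.

#### 6.1.1 The Affine Case

For $a\in\mathbb R^N$ and $r>0$, set
$$\nu(r)=\sum_i\min(1,a_i^2/r^2),\qquad V(r)=\int_r^\infty\nu=\sum_irH(a_i/r),$$
where $H(u)=u^2$ for $|u|\le1$ and $H(u)=2|u|-1$ otherwise. Both $\nu$ and $V$ are nonincreasing. Checking term by term, $rV(r)$ is nondecreasing and
$$r\nu(r)\le V(r)\le\|a\|^2/r.$$
For $b\in\mathbb R$ and $0<t\le1$, define
$$J_t(b,a)=\int_{|b|}^\infty\min\big(1,t\nu(r)\big)\,dr=\inf_{r>|b|}\big\{r-|b|+tV(r)\big\}.$$
The two expressions agree because $\nu$ is nonincreasing.

The function $V$ is jointly convex and positively homogeneous in $(a,r)$. Hence $J_t(b,a)+|b|$ is a seminorm in $(b,a)$. Choosing $r=|b|+\sqrt t\|a\|$ gives $J_t(b,a)\le2\sqrt t\|a\|$, and therefore
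$$|J_t(b,a)-J_t(b',a')|\le2|b-b'|+2\sqrt t\,\|a-a'\|.\tag{7}$$

Call a random vector $\eta$ a *$t$-noise* if $\eta_i=c_i(\beta_i-\pi_i)$, where $1\le|c_i|\le2$ and the $\beta_i$ are independent Bernoulli variables with means $\pi_i\in[t/8,3t/4]$.

**Lemma 1.** *Let $\eta$ be a $t$-noise and $\xi=a^\top\eta$. For $0<\epsilon\le1$,*
$$\mathbb E|b+\xi|-|b|\le3J_t(b,a),\qquad \|J_{\epsilon t}(b+\xi,a)\|_{L^2}\le C_0\,\epsilon^{3/4}J_t(b,a).$$

*Proof.* Assume $a\ne0$. Given $r>0$, write $\xi=\xi'+\xi''$, where $\xi'$ collects the terms with $|a_i|\le r$. Since $\mathbb E\eta_i^2\le3t$ and $\mathbb E|\eta_i|\le3t$,
$$\mathbb E\xi'^2/r+\mathbb E|\xi''|\le3tV(r).\tag{8}$$
For $r>|b|$, it follows that
$$\mathbb E|b+\xi|\le\sqrt{r^2+\mathbb E\xi'^2}+\mathbb E|\xi''|\le r+3tV(r).$$
Subtracting $|b|$ and taking the infimum proves the first claim.

For an index set $I$, let $\xi_I$ and $\nu_I$ be the partial sums over $I$. The bound (8) also holds for $\xi_I$. Markov's inequality and Esseen's inequality give, respectively,
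$$\mathbb P\{|\xi_I|\ge r/4\}\lesssim\frac{tV(r)}r,\qquad \sup_{b'}\mathbb P\{|b'+\xi_I|\le r\}\lesssim\big(t\nu_I(r)\big)^{-1/2}.\tag{9}$$
The second bound uses $|c_i|\ge1$ and $2\pi_i(1-\pi_i)\ge t/16$.

Let $m>0$ solve $tV(m)=m$. Put $R=\max(m,|b|)$ and $\sigma=tV(R)$, so that $\sigma\le R$. If $r\le2R$, then $tV(r)\ge tV(2R)\ge\sigma/2$. If $r>2R$, then $r-|b|\ge\sigma$. Hence
$$J_t(b,a)\ge\sigma/2.\tag{10}$$

We claim that
$$\mathbb P\{|b+\xi|\le r\}\lesssim\frac\sigma R\,\big(t\nu(r)\big)^{-1/2}\qquad\text{for }0<r\le R/2.\tag{11}$$
If $|b|\le m$, then $\sigma=R$ and this is the second bound in (9). Otherwise $R=|b|$, and the event forces $|\xi|\ge R/2$. When $t\nu(r)\le4$, the first bound in (9), taken at $R$, suffices.

When $t\nu(r)>4$, split the indices into two sets that each carry at least a quarter of $\nu(r)$. This is possible because each term of $\nu(r)$ is at most 1. On the event, one of the two partial sums has magnitude at least $R/4$. Apply the first bound in (9) to that sum and, conditionally on it, the second bound to the other sum. A union bound proves (11).

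Minkowski's integral inequality now gives
$$\|J_{\epsilon t}(b+\xi,a)\|_{L^2}\le\int_0^\infty\min\big(1,\epsilon t\nu(r)\big)\,\mathbb P\{|b+\xi|\le r\}^{1/2}\,dr .$$
The range $r>R/2$ contributes at most $\epsilon tV(R/2)\le2\epsilon\sigma$. For $r\le R/2$ we have $t\nu(r)\le R\sigma/r^2$. Also, $\min(1,\epsilon u)u^{-1/4}\le\min(\epsilon^{1/4},\epsilon u^{3/4})$ for $u>0$. By (11), this range contributes at most a constant times
$$\sqrt{\frac\sigma R}\int_0^\infty\min\Big(\epsilon^{1/4},\ \epsilon(R\sigma)^{3/4}r^{-3/2}\Big)dr=3\epsilon^{3/4}\sigma ,$$
the two terms in the minimum being equal at $r=\sqrt{\epsilon R\sigma}$. Together with (10), this proves the second claim. $\square$

#### 6.1.2 Comparing Two Scales

Let $\tilde z$ be the multilinear extension of $z$, and fix $0\le t'\le t/2$ with $0<t\le1$. Draw $x\sim\mu_p$. Obtain $x'\sim\mu_p$ by resampling each coordinate with probability $\tau=(t-t')/(1-t')\in[t/2,t]$. Set
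$$y=p\mathbf 1+(1-t)(x-p\mathbf 1),\qquad y'=p\mathbf 1+(1-t')(x'-p\mathbf 1).$$
Then $\tilde z(y)=T_tz(x)$ and $\mathbb E[y'\mid x]=y$. Given $x$, the vector $\eta=y'-y$ is a $t$-noise, with $c_i=-2(1-t')x_i$ and $\pi_i=\tau(1-px_i)/2$.

Let $\zeta=\tilde z(y')-\tilde z(y)-\nabla\tilde z(y)\,\eta$ be the error of linearization. We claim that
$$\|\zeta\|_{L^2}^2\le2\,\omega_z(t)^2,\qquad t'\,\|\nabla\tilde z(y')-\nabla\tilde z(y)\|_{L^2}^2\le\tfrac43\,\omega_z(t)^2.\tag{12}$$
Put $\rho=(1-t)^2$ and $\rho'=(1-t')^2$, so that $0\le\rho'-\rho\le2t$. The Fourier expansion gives
$$\|\tilde z(y)\|_{L^2}^2=\sum_d\rho^dw_d,\qquad \|\nabla\tilde z(y)\|_{L^2}^2=\frac1{1-p^2}\sum_{d\ge1}d\rho^{d-1}w_d,\tag{13}$$
and likewise at $y'$ with $\rho'$.

Given $x$, the constant, linear and higher-order parts of $\tilde z(y+\eta)$ are orthogonal. Moreover, $\eta_i$ is independent of $\partial_i\tilde z(y)$, and $\mathbb E\eta_i^2=(1-p^2)(\rho'-\rho)$. Therefore
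$$\|\zeta\|_{L^2}^2=\sum_{d\ge2}\big[\rho'^d-\rho^d-d\rho^{d-1}(\rho'-\rho)\big]w_d .$$
The bracket is at most 1, and by Taylor's theorem it is at most $2t^2d^2$. This gives the first bound in (12).

Since $\mathbb E[\nabla\tilde z(y')\mid x]=\nabla\tilde z(y)$, the second quantity in (12) equals
$$\frac1{1-p^2}\sum_{d\ge2}t'd\,\big(\rho'^{d-1}-\rho^{d-1}\big)w_d.$$
The coefficient of $w_d$ in this sum is at most $t'd(1-t')^{d-1}\le1$, and also at most $t^2d^2$. This completes the proof of (12).

#### 6.1.3 Combining the Bounds

Define
$$\Psi(t)^2=\sum_{j=1}^M\mathbb E\,J_t\big(\tilde z_j(y),\nabla\tilde z_j(y)\big)^2 .$$
From $J_t(b,a)\le2\sqrt t\|a\|$, (13) and $td\rho^{d-1}\le1$, we get
$$\Psi(t)\le3\,\omega_z(1)\le3[z]_\alpha .\tag{14}$$

First take $t'=0$, so that $y'=x'$. The first claim of Lemma 1, applied conditionally on $x$, and (12) give
$$\big\|T_t|z|-|T_tz|\big\|_{L^2}\le3\Psi(t)+2\omega_z(t).$$
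By (1) and the triangle inequality,
$$\omega_{|z|}(t)\le6\Psi(t)+6\omega_z(t).\tag{15}$$

Next take $t'=\epsilon t$ with $0<\epsilon\le1/2$. In $\Psi(t')$, replace $\tilde z(y')$ by its linearization and $\nabla\tilde z(y')$ by $\nabla\tilde z(y)$. The cost is controlled by (7) and (12), and the second claim of Lemma 1 yields
$$\Psi(\epsilon t)\le C_0\epsilon^{3/4}\Psi(t)+6\omega_z(t).\tag{16}$$

We may assume $C_0\ge1$. Choose $\epsilon=(2C_0)^{-1/\delta}$, so that $C_0\epsilon^{3/4}=\epsilon^\alpha/2$. The bound
$$\Psi(t)\le12\,\epsilon^{-1}t^\alpha[z]_\alpha$$
holds for $\epsilon<t\le1$ by (14), and passes from $t$ to $\epsilon t$ by (16). It therefore holds on $(0,1]$, and (15) gives the first assertion of the theorem.

If $z$ is affine, both errors in (12) vanish, so (16) holds without its last term. Taking $t=1$ gives $\Psi(\epsilon)\le3C_0\epsilon^{3/4}[z]_{3/4}$ for every $\epsilon\le1/2$. Larger arguments are covered by (14), and (15) gives the second assertion. $\square$

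### 6.2 Proof of Theorem 2

Let $t=|p-q|>0$ and $\alpha=3/4-\delta$. Let $A\ge2$ be a valid constant in Theorem 1, with $A\le e^{C/\delta}$.

If $\varrho$ is the correlation of $x_i$ and $x_i'$, then $U\chi_S^q=\varrho^{|S|}\chi_S^p$. Hence $[Uz]_\alpha\le[z]_\alpha$, with the two seminorms taken under $\mu_p$ and $\mu_q$ respectively. The adjoint $U^*$ is conditional expectation given $x'$. Both $U^*U$ and $UU^*$ equal $T_\tau$ on their respective spaces, where
$$\tau=1-\varrho^2=\frac{\mathbb E\operatorname{Var}(x_i'\mid x_i)}{1-q^2}\le\tfrac43\,\mathbb E(x_i'-x_i)^2\le3t .$$

Consider the gap $G=U|z|-|Uz|\ge0$. Jensen's inequality gives
$$0\le U^*G\le T_\tau|z|-|T_\tau z|.$$
By (1) and Theorem 1, it follows that $\|U^*G\|_{L^2}\le(A+1)\tau^\alpha[z]_\alpha$. Theorem 1 also gives $[G]_\alpha\le2A[z]_\alpha$. Consequently,
$$\|G\|_{L^2}\le\|UU^*G\|_{L^2}+\|G-T_\tau G\|_{L^2}\le12A\,t^\alpha[z]_\alpha .\tag{17}$$

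We apply this to each layer. Since $[x^{(0)}]_\alpha\le\sqrt N$ and $z^+=(z+|z|)/2$, induction gives $[z^{(\ell)}]_\alpha\le A^{\ell-1}\sqrt N$. Let $e_\ell=\|Ux^{(\ell)}-x^{(\ell)}\|_{L^2(\mu_p)}$. The identity $U(z^+)=(Uz)^++G/2$ and (17) yield
$$e_\ell\le\|Uz^{(\ell)}-z^{(\ell)}\|_{L^2}+6A^\ell t^\alpha\sqrt N\le e_{\ell-1}+6A^\ell t^\alpha\sqrt N .$$
Finally, $\mathbb P\{x_i'\ne x_i\mid x_i\}\le2t$, so $e_0\le4t\sqrt N$. Summing over the layers gives $e_L\le16A^Lt^\alpha\sqrt N$.

When $L=1$, Theorem 1 is applied only to the affine functions $z^{(1)}$ and $Uz^{(1)}$. The same argument then works with $\alpha=3/4$ and an absolute constant $A$. $\square$

### 6.3 Proof of Theorem 3

#### 6.3.1 From Biased Means to Concentration

A *restriction* of $f:\{\pm1\}^N\to\mathbb R$ is a function obtained by fixing some coordinates and reversing the signs of some others.

**Lemma 2.** *Let $1/8\le\beta\le1/2$. Suppose that every restriction $g$ of $f$, with $m\ge1$ free coordinates, satisfies*
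$$|\mathbb E_{\mu_q}g-\mathbb E_{\mu_0}g|\le Km^\beta\qquad\text{whenever }|q|\le\frac1{2\sqrt m}.$$
*Then $\|f-\mathbb Ef\|_{\psi_2}\lesssim KN^\beta$ under $\mu_0$.*

*Proof.* Take Fourier coefficients under $\mu_0$. Let $D$ be the maximum of $m^{-\beta-1/2}\sum_i|\hat g_{\{i\}}|$ over the finitely many restrictions.

Reveal the coordinates of a restriction $g$ one at a time. At each step, choose the coordinate whose first-level coefficient in the current restriction has the smallest magnitude. When $k$ coordinates remain, the increment of the Doob martingale is plus or minus this coefficient, so its magnitude is at most $Dk^{\beta-1/2}$. Since $\sum_{k\le m}k^{2\beta-1}\le4m^{2\beta}$, orthogonality of the increments and Azuma's inequality give
$$\operatorname{Var}g\le4D^2m^{2\beta},\qquad \|g-\mathbb Eg\|_{\psi_2}\lesssim Dm^\beta.\tag{18}$$

It remains to show that $D\lesssim K$. Take $g$ attaining $D$, with signs chosen so that all $\hat g_{\{i\}}\ge0$. For $q=u/(2\sqrt m)$,
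$$\mathbb E_{\mu_q}g-\mathbb E_{\mu_0}g=\sum_{k\ge1}c_ku^k,\qquad c_k=(2\sqrt m)^{-k}\sum_{|S|=k}\hat g_S .$$
Here $c_1=Dm^\beta/2$. By Cauchy–Schwarz and (18), $|c_k|\le2^{1-k}Dm^\beta$. The sum of the first six terms is thus bounded on $[-1,1]$ by $(K+D/32)m^\beta$. Bernstein's inequality gives $D/2\le6(K+D/32)$, so $D\le20K$. $\square$

#### 6.3.2 The Upper Bounds

Let $f=v^\top x^{(L)}$ with $\|v\|=1$, or let $f=\phi(x^{(1)})$ as in (4). We first reduce to uniform signs. Take an independent copy $\bar x$ of the input and independent uniform signs $\varepsilon$, and put
$$g(\varepsilon)=f\Big(\frac{x+\bar x}2+\operatorname{diag}\Big(\frac{x-\bar x}2\Big)\varepsilon\Big).$$
The diagonal matrix is a contraction, so given $x$ and $\bar x$, the function $g$ has the same form as $f$. Also, $g(\varepsilon)-g(-\varepsilon)$ has the law of $f(x)-f(\bar x)$, whose moments dominate those of $f-\mathbb Ef$. It therefore suffices to bound $\|g-\mathbb E_\varepsilon g\|_{\psi_2}$ uniformly in $x$ and $\bar x$. Restrictions also preserve the form of $f$, so we may use Lemma 2. Below, $|q|\le1/(2\sqrt m)$.

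*Arbitrary depth.* The function $f$ is 1-Lipschitz, and the coupling of Section 3.2 satisfies $\mathbb E\|x-x'\|\le\sqrt{2m|q|}\le m^{1/4}$. Lemma 2 gives the upper bound in (3).

*Moderate depth.* Theorem 2 verifies the hypothesis of Lemma 2 with $\beta=1/8+\delta/2$ and $K=e^{CL/\delta}$. If $L\le(\log N)/16$, choosing $\delta=\sqrt{L/\log N}$ gives the upper bound in (2). For larger $L$, that bound follows from (3).

*Convex functions of one layer.* By Jensen's inequality and Theorem 2,
$$\mathbb E_{\mu_q}\phi(x^{(1)})\ge\mathbb E_{\mu_0}\phi(Ux^{(1)})\ge\mathbb E_{\mu_0}\phi(x^{(1)})-C|q|^{3/4}\sqrt m .$$
The same inequality holds with $\mu_0$ and $\mu_q$ exchanged. Lemma 2 with $\beta=1/8$ proves (4).

*Depths one and two.* Splitting $v$ into its positive and negative parts writes $v^\top x^{(L)}$ as a difference of two convex 1-Lipschitz functions of $x^{(L-1)}$. Talagrand's inequality then gives $\Gamma(N,1)\lesssim1$, and (4) gives $\Gamma(N,2)\lesssim N^{1/8}$.

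#### 6.3.3 The Lower Bounds

Identity layers can be appended to any network, so $\Gamma$ is nondecreasing in $L$. The network $x\mapsto x_1^+$ shows that $\Gamma\gtrsim1$. This settles $L=1$ and all bounded $N$. For large $N$ we use (5) three times.

1. Take $j=0$. Then $\Gamma(N,2)\gtrsim N^{1/8}$. The function $f$ of Section 4.1.3 is in this case a convex 1-Lipschitz function of $x^{(1)}$, so the order in (4) is attained.

2. Take $k=4$, for which $\sqrt2\,\kappa=\sqrt2\cos^4(\pi/8)>1.03$. The choice $j=\min\big(\lfloor(L-2)/8\rfloor,\lfloor\frac12\log_2n\rfloor\big)$ gives the lower bound in (2).

3. Take $j=\lfloor\frac12\log_2n\rfloor$, so that $2^{j/2}\asymp N^{1/8}$. If $L\ge4j+2$, let $k=\lfloor(L-2)/(2j)\rfloor\ge2$. Since $\cos u\ge e^{-u^2}$ on $[0,\pi/4]$,
$$\kappa^j\ge e^{-3j/k}\ge e^{-C(\log N)^2/L},$$
which gives the lower bound in (3). If $L<4j+2$, then $L\lesssim\log N$, and that bound is at most a constant once $C$ is large enough. $\square$

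## References

[1] A. Aghasi, A. Abdi and J. Romberg. Fast convex pruning of deep neural networks. arXiv:1806.06457, 2018.

[2] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[3] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[4] M. E. A. Seddik, C. Louart, M. Tamaazousti and R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.

[5] G. Zou and R. Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563, 2026.

[6] C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295, 2018.

[7] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.

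[8] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 1992.

[9] R. Agrawal. Coin theorems and the Fourier expansion. *Chicago J. Theoret. Comput. Sci.*, 2020.

[10] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[11] D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

[12] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.

[13] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.
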